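\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bx}{\boldsymbol{\xi}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
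\DeclareMathOperator{\im}{Im}

\title{Spectral symmetry of real multilevel symmetrized Toeplitz matrices:\\ finite-size bounds and distribution results without a generating function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y_\bn$ be the anti-identity matrix of size $N=n_1\cdots n_k$. When $f\in L^1([-\pi,\pi]^k)$ has real Fourier coefficients and all the $n_i$ tend to infinity, the eigenvalues of the symmetrized multilevel Toeplitz matrices $Y_\bn T_\bn[f]$ are known to be distributed as $\pm|f|$. In this note we show that the symmetry in this result does not depend on a generating function, and we quantify it at every size. For an arbitrary real $k$-level Toeplitz matrix $T$ and $F\in C_c^2(\R)$, the sums of $F(\lambda)$ and of $F(-\lambda)$ over the eigenvalues of $Y_\bn T$ differ by at most $C_F(N/n)\log(2n)$, where $n=\max_in_i$ and $C_F$ is independent of $T$. A similar bound holds for eigenvalue counts in intervals, one of which must be enlarged. Hence every sequence of real $k$-level Toeplitz matrices with a singular value symbol $g$ has, after symmetrization, the eigenvalue distribution $\pm|g|$. For fixed $k$, the order $(N/n)\log(2n)$ is optimal up to the logarithm, and it is optimal if $k=1$ or if the other sizes add up to at most $n^{1-\varepsilon}$. For matrices of bounded norm whose two largest sizes are comparable, we remove the logarithm. For sufficiently regular $f$ and $F$, the difference is bounded and is given asymptotically by the values of $f$ on $\{0,\pi\}^k$.
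\end{abstract}

\section{Introduction}

Reversing the order of the rows of a real Toeplitz matrix produces a symmetric matrix. Pestana and Wathen \cite{PW} used this fact to solve nonsymmetric Toeplitz systems by MINRES, whose convergence is governed by eigenvalues, and this led to the spectral analysis of the matrices $Y_nT_n[f]$. Here $Y_n$ is the anti-identity matrix and $f\in L^1([-\pi,\pi])$ has real Fourier coefficients. The asymptotic inertia was studied in \cite{HMS}, and the eigenvalue distribution $\pm|f|$ was found in \cite{FFHMS,MP1}. The multilevel version is the main theorem of Ferrari, Furci, and Serra-Capizzano \cite{FFS}, and it was obtained by a different method by Mazza and Pestana \cite{MP2}. Later work concerns multilevel block preconditioning \cite{HLSKS}, and localization and sign patterns in the unilevel case \cite{BEGMSV}. The distribution theorems in \cite{FFHMS,FFS,MP1,MP2} need a fixed integrable generating function, require all the sizes to diverge, and have an unspecified error $o(N)$, where $N$ is the matrix-size.

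These theorems contain two pieces of information. The moduli of the eigenvalues are the singular values of the Toeplitz matrix, whose distribution is classical. What belongs to the symmetrization is that the two signs are balanced. Our aim is to prove this balance for all real multilevel Toeplitz matrices $T$, and to measure it. Let $n$ be the largest of the sizes $n_1,\dots,n_k$. We show that the imbalance seen by a test function in $C_c^2(\R)$ is $O((N/n)\log(2n))$, uniformly in $T$ and under translations and dilations of the test function (Theorem \ref{thm:test}). Theorem \ref{thm:count} is a version for eigenvalue counts. The result of \cite{FFS,MP2} then extends to every sequence of real multilevel Toeplitz matrices that has a singular value distribution, and it is enough that one size diverges (Theorem \ref{thm:distr}). In the original setting we obtain an explicit error bound (Corollary \ref{cor:rate}). With one level the logarithm is necessary, even for a fixed bounded generating function. In contrast, it disappears for matrices of bounded norm as soon as the two largest sizes are comparable (Theorem \ref{thm:nolog}).

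The proofs do not approximate $T$ by banded matrices. They use a fixed matrix $K$ that anticommutes with every symmetrized Toeplitz matrix up to a term of small rank, which is a form of the displacement structure of \cite{KKM}. Two lines of earlier work are close to ours. For infinite self-adjoint Hankel matrices, Megretskii, Peller, and Treil \cite{MPT} proved that the spectral multiplicities at $\lambda$ and $-\lambda$ differ by at most two. Pushnitski and Yafaev \cite{PY} proved an asymptotic symmetry principle for compact Hankel operators whose symbols are smooth near $\pm1$. For finite matrices, Beckermann and Townsend \cite{BT} used Zolotarev numbers to show that real positive semidefinite Hankel matrices have logarithmic numerical rank. We apply their singular value inequality to $K$, written in the eigenbasis of the symmetrized matrix, and thereby extend their estimate to indefinite and multilevel Hankel matrices.

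Section \ref{sec:prel} fixes the notation and states the results that we quote. Section \ref{sec:main} contains the main theorems. In Section \ref{sec:further} we compute the imbalance up to $o(1)$ for regular generating functions and test functions, and we treat preconditioned and block matrices. Section \ref{sec:examples} shows by examples to what extent the bounds are optimal, and Section \ref{sec:concl} lists what remains open.

\section{Preliminaries on Toeplitz matrices and matrix functions}\label{sec:prel}

Fix $k\ge1$. For a multi-index $\bn=(n_1,\dots,n_k)$ of positive integers we put
\[
N=N(\bn)=n_1\cdots n_k,\qquad n=\max_in_i,\qquad s=N/n .
\]
A \emph{real $k$-level Toeplitz matrix} is a matrix $T=[t_{\bi-\bj}]_{\bi,\bj=\one}^{\bn}$ with arbitrary real entries $t_\bj$, the multi-indices being ordered lexicographically. Its symmetrization is
\[
H=Y_\bn T=[t_{\bn+\one-\bi-\bj}]_{\bi,\bj=\one}^{\bn},\qquad Y_\bn=Y_{n_1}\otimes\dots\otimes Y_{n_k}.
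\]
The matrix $H$ is real symmetric, and every real $k$-level Hankel matrix has this form. Reordering the levels is a permutation similarity that respects this structure, so for a single matrix we may assume $n=n_1\ge\dots\ge n_k$.

For $f\in L^1([-\pi,\pi]^k)$, extended periodically, $T_\bn[f]$ is the matrix with entries
\[
t_\bj=\hat f_\bj=(2\pi)^{-k}\int_{[-\pi,\pi]^k}f(\bt)\E^{-\iota\langle\bj,\bt\rangle}\,d\bt,\qquad \iota^2=-1 .
\]
We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_1$ for the trace norm, and $[A,B]=AB-BA$. Singular values, and eigenvalues of Hermitian matrices, are listed in nonincreasing order. The number of eigenvalues of $H$ in a set $E$, with multiplicity, is $\cN_H(E)$.

\begin{definition}\label{def:distr}
Let $\bn$ run through a sequence with $N(\bn)\to\infty$, let $A_\bn$ have size $N(\bn)$, and let $g$ be measurable on a set $D\subset\R^d$ of Lebesgue measure $0<|D|<\infty$. We write $\{A_\bn\}_\bn\sim_\sigma g$ if
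\[
\frac1N\sum_{j=1}^NF(\sigma_j(A_\bn))\longrightarrow\frac1{|D|}\int_DF(|g|)\qquad\text{for all }F\in C_c(\R).
\]
For Hermitian $A_\bn$, we write $\{A_\bn\}_\bn\sim_\lambda\pm|g|$ if
\[
\frac1N\sum_{j=1}^NF(\lambda_j(A_\bn))\longrightarrow\frac1{|D|}\int_D\frac{F(|g|)+F(-|g|)}2\qquad\text{for all }F\in C_c(\R).
\]
\end{definition}

The following facts are classical; see \cite{GS}.

\begin{theorem}\label{thm:szego}
Let $f\in L^1([-\pi,\pi]^k)$. Then $\|T_\bn[f]\|\le\|f\|_{L^\infty}$ and $\|T_\bn[f]\|_1\le N(2\pi)^{-k}\|f\|_{L^1}$. If $\min_in_i\to\infty$, then $\{T_\bn[f]\}_\bn\sim_\sigma f$.
\end{theorem}

The next theorem is the one we improve. In \cite{FFS} its conclusion is expressed through a function $\psi_{|f|}$ that equals $|f|$ on one period cell and $-|f|$ on another.

\begin{theorem}[\cite{FFS,MP2}]\label{thm:old}
If $f\in L^1([-\pi,\pi]^k)$ has real Fourier coefficients and $\min_in_i\to\infty$, then $\{Y_\bn T_\bn[f]\}_\bn\sim_\lambda\pm|f|$.
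\end{theorem}

Let $F_{\rm e}(x)=\frac12(F(x)+F(-x))$ and $F_{\rm o}(x)=\frac12(F(x)-F(-x))$. For a matrix $H$ with real eigenvalues we define the \emph{imbalance}
\[
\Delta_H(F)=\sum_jF_{\rm o}(\lambda_j(H)).
\]
If $H=Y_\bn T$, the moduli of the eigenvalues of $H$ are the singular values of $T$. Therefore
\begin{equation}\label{eq:split}
\sum_{j=1}^NF(\lambda_j(H))=\sum_{j=1}^NF_{\rm e}(\sigma_j(T))+\Delta_H(F).
\end{equation}
Given Theorem \ref{thm:szego}, Theorem \ref{thm:old} says exactly that $\Delta_{Y_\bn T_\bn[f]}(F)=o(N)$ for all $F\in C_c(\R)$.

Our first tool involves the Zolotarev numbers of two disjoint closed sets,
\[
\mathcal Z_m(E,E')=\inf_\varrho\frac{\sup_E|\varrho|}{\inf_{E'}|\varrho|},
\]
where $\varrho$ ranges over the quotients of two polynomials of degree at most $m$. These numbers are symmetric in $E,E'$ and invariant under M\"obius maps.

\begin{theorem}[{\cite[Theorem 2.1 and Section 3]{BT}}]\label{thm:BT}
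Let $A,B$ be Hermitian matrices with spectra in $E,E'$, and let $X$ be a $p\times q$ matrix with $\rank(AX-XB)\le r$. Then
\[
\sigma_{j+rm}(X)\le\mathcal Z_m(E,E')\,\sigma_j(X)\qquad\text{whenever } j+rm\le\min\{p,q\}.
\]
Moreover, $\mathcal Z_m([-\alpha,-1],[1,\alpha])\le4\exp(-\pi^2m/\log(4\alpha))$ for $\alpha>1$.
\end{theorem}

For real numbers $a'<a<b<b'$, consider the cross-ratio $\gamma>1$ and the number $L$ given by
\begin{equation}\label{eq:gamma}
\gamma=\frac{(b-a')(b'-a)}{(a-a')(b'-b)},\qquad L=\log(16\gamma).
\end{equation}
A real M\"obius map sends $(a,b,b',a')$ to $(-\alpha,-1,1,\alpha)$, where $\alpha>1$ solves $(1+\alpha)^2=4\alpha\gamma$. Since $\alpha\le4\gamma$, we get
\begin{equation}\label{eq:zol}
\mathcal Z_m\big([a,b],\R\setminus(a',b')\big)\le4\E^{-\pi^2m/L}.
\end{equation}

The second tool is a form of the Helffer--Sj\"ostrand formula \cite[Chapter 2]{Davies}. For $F\in C_c^2(\R)$, let $w$ be the length of the smallest interval containing the support, and set
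\[
|F|_*=w\,\|F''\|_{L^1}.
\]
This quantity does not change when $F(x)$ is replaced by $F(\alpha x+\beta)$ with $\alpha\ne0$.

\begin{lemma}\label{lem:HS}
For $F\in C_c^2(\R)$ there is a complex measure $\mu$ on $\C\setminus\R$ such that
\[
F(\lambda)=\int\frac{d\mu(z)}{\lambda-z}\quad(\lambda\in\R),\qquad\int\frac{d|\mu|(z)}{|\im z|}\le\frac23|F|_* .
\]
\end{lemma}

\begin{proof}
Put $\chi(y)=\max\{0,1-y^2/w^2\}$ and $\tilde F(x+\iota y)=(F(x)+\iota yF'(x))\chi(y)$. This function is Lipschitz with compact support, so the Cauchy--Pompeiu formula gives the representation with $d\mu=\pi^{-1}\bar\partial\tilde F\,dx\,dy$. From $2\bar\partial\tilde F=\iota yF''\chi+\iota(F+\iota yF')\chi'$ we obtain
\[
\int\frac{d|\mu|}{|\im z|}\le\frac1{2\pi}\Big(\frac{4w}3\|F''\|_{L^1}+\frac4w\|F\|_{L^1}+2\|F'\|_{L^1}\Big).
\]
Since $\|F\|_{L^1}\le\frac w2\|F'\|_{L^1}$ and $\|F'\|_{L^1}\le\frac w2\|F''\|_{L^1}$, the right-hand side is at most $\frac5{3\pi}|F|_*$.
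\end{proof}

Finally, for Hermitian $A,B$, the identity $\E^{\iota A}X-X\E^{\iota B}=\iota\int_0^1\E^{\iota\tau A}(AX-XB)\E^{\iota(1-\tau)B}d\tau$ yields
\begin{equation}\label{eq:duhamel}
\|\sin(A)X-X\sin(B)\|_1\le\|AX-XB\|_1 .
\end{equation}

\section{Main results}\label{sec:main}

We begin with the only property of Toeplitz matrices that the symmetry bounds require. Let $Z$ be the $n\times n$ skew-circulant shift, so that $Ze_j=e_{j+1}$ for $j<n$ and $Ze_n=-e_1$. Define
\[
K_n=[\sgn(i-j)]_{i,j=1}^n,\qquad Q_n=\frac{Z-Z^T}{2\iota},\qquad\vartheta_j=\frac{(2j-1)\pi}{2n}\quad(1\le j\le n).
\]

\begin{lemma}\label{lem:disp}
The matrices $K_n$ and $Q_n$ anticommute with $Y_n$. The singular values of $K_n$ are the numbers $|\cot\vartheta_j|$, and $Q_n$ is Hermitian with eigenvalues $\sin2\vartheta_j$. If $T$ is block Toeplitz with $n\times n$ blocks of size $s$, and $P$ is any $s\times s$ matrix, then
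\[
\rank\,[K_n\otimes I_s,T]\le2s,\qquad\rank\big((I_n\otimes P)[Q_n\otimes I_s,T](I_n\otimes P)\big)\le4\rank P .
\]
\end{lemma}

\begin{proof}
Conjugation by $Y_n$ transposes a Toeplitz matrix, and $K_n^T=-K_n$, $Q_n^T=-Q_n$. This gives the first claim. The matrix $Z$ is orthogonal, with $Z^n=-I$ and eigenvalues $\E^{2\iota\vartheta_j}$. Also
\[
K_n=Z+\dots+Z^{n-1}=2(I-Z)^{-1}-I .
\]
Thus $K_n$ is normal with eigenvalues $\iota\cot\vartheta_j$, and $Q_n$ has eigenvalues $\sin 2\vartheta_j$.

Write $\hat Z=Z\otimes I_s$. For $i\ge2$ and $j\le n-1$, the $(i,j)$ blocks of $\hat ZT$ and $T\hat Z$ coincide. So $[\hat Z,T]$ is supported in one block row and one block column, and the same is true of $[\hat Z^T,T]$. After multiplication by $I_n\otimes P$ on both sides, each such row or column has rank at most $\rank P$. This proves the second rank bound. The first follows from
\[
[K_n\otimes I_s,T]=2(I-\hat Z)^{-1}[\hat Z,T](I-\hat Z)^{-1}.\qedhere
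\]
\end{proof}

Assume $n=n_1$ and put $K=K_n\otimes I_s$. For $H=Y_\bn T$ we have $KH+HK=Y_\bn[T,K]$, and so
\begin{equation}\label{eq:anti}
\rank(KH+HK)\le2s .
\end{equation}
If $K$ were invertible and this rank were zero, the spectrum of $H$ would be exactly symmetric. The next theorem shows how much of the symmetry survives. No bound on $\|T\|$ is involved.

\begin{theorem}\label{thm:count}
Let $T$ be any real $k$-level Toeplitz matrix and $H=Y_\bn T$. Let $a'<a<b<b'$, and let $L$ be as in \eqref{eq:gamma}. Then
\begin{equation}\label{eq:count}
\cN_H([a,b])-\cN_H((-b',-a'))\le\frac Nn\,\Gamma(n,L),\qquad\Gamma(n,L)=\frac{4L}{\pi^2}\log\Big(\E+\frac{18n}L\Big)+6 .
\end{equation}
\end{theorem}

\begin{proof}
Let $d=\cN_H([a,b])$, $d'=\cN_H((-b',-a'))$, and $\ell=\lceil L/\pi^2\rceil$. If $n\le4\ell$, then $n\le\Gamma(n,L)$ and the claim follows from $d\le N$. Assume $n>4\ell$, and set
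\[
\beta=\frac{\pi\ell}n<\frac\pi4,\qquad u=2\ell s,\qquad m=\Big\lceil\frac{2L}{\pi^2}\log\frac2\beta\Big\rceil .
\]
At most $2\ell$ of the $\vartheta_j$ are at distance less than $\beta$ from $\{0,\pi\}$, and at most $2\ell$ are at distance less than $\beta$ from $\pi/2$. By Lemma \ref{lem:disp},
\[
\sigma_{u+1}(K)\le\cot\beta,\qquad\sigma_{N-u}(K)\ge\tan\beta .
\]

Let the $d$ columns of $U$ be orthonormal eigenvectors of $H$ for the eigenvalues in $[a,b]$. Let the $N-d'$ columns of $V$ be orthonormal eigenvectors of $-H$ for its eigenvalues outside $(a',b')$. The matrix $X=V^*KU$ satisfies
\[
(-V^*HV)X-X(U^*HU)=-V^*(HK+KH)U,
\]
and the right-hand side has rank at most $2s$ by \eqref{eq:anti}.

Suppose that $d-d'>2sm+2u$, and put $i=u+1+2sm$. Then $i\le d-d'-u\le\min\{d,N-d'\}$. Theorem \ref{thm:BT} and \eqref{eq:zol} give
\[
\sigma_i(X)\le4\E^{-\pi^2m/L}\sigma_{u+1}(X)\le\beta^2\sigma_{u+1}(K)\le\beta^2\cot\beta<\tan\beta .
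\]
On the other hand, $X$ is obtained by deleting $N-d$ columns and $d'$ rows from a matrix with the same singular values as $K$. By interlacing,
\[
\sigma_i(X)\ge\sigma_{i+N-d+d'}(K)\ge\sigma_{N-u}(K)\ge\tan\beta ,
\]
a contradiction. Hence, using $2/\beta\le2\pi n/L$,
\[
d-d'\le s(2m+4\ell)\le s\Big(\frac{4L}{\pi^2}\log\frac{2\pi\E n}L+6\Big).
\]
It remains to note that $2\pi\E<18$.
\end{proof}

For example, let $T\ne0$, $0<\varepsilon<1$, and $q=\lfloor s\,\Gamma(n,\log(32/\varepsilon))\rfloor$. Take $a'=-\lambda_{N+1-j}(H)$, $a=a'+\varepsilon\|T\|$, $b=a'+2\|T\|$, and let $b'\to\infty$. Then $\gamma\to2/\varepsilon$, and we find
\[
\lambda_{j+q}(H)<-\lambda_{N+1-j}(H)+\varepsilon\|T\|\qquad(1\le j\le N-q).
\]
When $k=j=1$ and $H$ is positive semidefinite, this is the numerical rank estimate of \cite[Section 5.2]{BT}, with the same leading constant $4/\pi^2$.

For smooth test functions we use the following trace inequality.

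\begin{lemma}\label{lem:trace}
Let $A,B,K$ be square matrices with $\|A\|,\|B\|\le M$ and $\rank(AK-KB)\le r$. Suppose that $\dim\ker K\le r_0$ and that the nonzero singular values of $K$ are covered by $q$ intervals of the form $[\tau,2\tau]$. Then
\[
|\tr A-\tr B|\le(3rq+2r_0)M .
\]
\end{lemma}

\begin{proof}
Take a singular value decomposition $K=U\Sigma V^*$, and put $A'=U^*AU$, $B'=V^*BV$. Then $\rank(A'\Sigma-\Sigma B')\le r$. Split the indices of the nonzero singular values into at most $q$ groups, each belonging to one interval. For a group $G$, denote principal submatrices by the subscript $G$. Since $\Sigma$ is diagonal, $A'_G\Sigma_G-\Sigma_GB'_G$ is a submatrix of $A'\Sigma-\Sigma B'$. Thus $A'_G-\Sigma_GB'_G\Sigma_G^{-1}$ has rank at most $r$ and norm at most $3M$. Its trace is $\tr A'_G-\tr B'_G$, which is therefore at most $3rM$ in modulus. The remaining indices contribute at most $2r_0M$.
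\end{proof}

\begin{theorem}\label{thm:test}
Let $T$ be any real $k$-level Toeplitz matrix and $H=Y_\bn T$. For every $F\in C_c^2(\R)$,
\begin{equation}\label{eq:test}
\bigg|\sum_{j=1}^NF(\lambda_j(H))-\sum_{j=1}^N\frac{F(\sigma_j(T))+F(-\sigma_j(T))}2\bigg|=|\Delta_H(F)|\le4|F|_*\,\frac Nn\log_2(2n).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:disp}, $\dim\ker K\le s$. For $n\ge2$ the nonzero singular values of $K$ lie in $[\tan\frac\pi{2n},\cot\frac\pi{2n}]$, so their ratios are at most $4n^2/\pi^2\le n^2/2$. They are covered by at most $2\log_2n$ intervals $[\tau,2\tau]$. This also holds for $n=1$, where $K=0$.

For $z\notin\R$, let $A=(-H-z)^{-1}$ and $B=(H-z)^{-1}$. Both have norm at most $|\im z|^{-1}$, and $AK-KB=A(KH+HK)B$ has rank at most $2s$. Lemma \ref{lem:trace} gives
\[
\big|\tr(H-z)^{-1}-\tr(-H-z)^{-1}\big|\le\frac{12s\log_2(2n)}{|\im z|}.
\]
The integral of the difference of traces against the measure of Lemma \ref{lem:HS} is $2\Delta_H(F)$, and \eqref{eq:test} follows.
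\end{proof}

We can now remove the generating function from Theorem \ref{thm:old}.

\begin{theorem}\label{thm:distr}
Let $\{T_\bn\}_\bn$ be any sequence of real $k$-level Toeplitz matrices with $N(\bn)\to\infty$, and let $g$ be as in Definition \ref{def:distr}. Then
\[
\{T_\bn\}_\bn\sim_\sigma g\qquad\text{if and only if}\qquad\{Y_\bn T_\bn\}_\bn\sim_\lambda\pm|g| .
\]
\end{theorem}

\begin{proof}
Let $F\in C_c(\R)$ and $\varepsilon>0$, and choose $G\in C_c^2(\R)$ with $\|F-G\|_{L^\infty}\le\varepsilon$. By Theorem \ref{thm:test},
\[
N^{-1}|\Delta_{Y_\bn T_\bn}(F)|\le\varepsilon+4|G|_*\,n^{-1}\log_2(2n).
\]
Since $n\ge N^{1/k}\to\infty$, the imbalance is $o(N)$. The direct implication now follows from \eqref{eq:split}. For the converse, use the test function $F(|x|)$.
\end{proof}

Here the entries may depend on $\bn$, the norms may grow at any rate, $g$ need not be integrable, and all the sizes but one may stay bounded. Theorem \ref{thm:old} is the special case provided by Theorem \ref{thm:szego}. In that case we can also bound the error. For the singular values we use the argument of Laptev and Safarov \cite{LS}; see \cite{Barb,Widom} for related unilevel estimates.

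\begin{corollary}\label{cor:rate}
Let $f\in L^1([-\pi,\pi]^k)$ have real Fourier coefficients. For every $\bn$, every $F\in C_c^2(\R)$, and every $g\in L^2([-\pi,\pi]^k)$,
\begin{multline*}
\bigg|\frac1N\sum_{j=1}^NF(\lambda_j(Y_\bn T_\bn[f]))-\frac1{(2\pi)^k}\int_{[-\pi,\pi]^k}F_{\rm e}(|f|)\bigg|\\
\le4|F|_*\frac{\log_2(2n)}n+\frac{2\|F'\|_{L^\infty}}{(2\pi)^k}\|f-g\|_{L^1}+\frac{\|F''\|_{L^\infty}}2\sum_{\bj}|\hat g_\bj|^2\min\Big\{1,\sum_{i=1}^k\frac{|j_i|}{n_i}\Big\}.
\end{multline*}
\end{corollary}

\begin{proof}
The first term accounts for $\Delta_H(F)$ in \eqref{eq:split}. Mirsky's inequality gives $\sum_j|\sigma_j(T_\bn[f])-\sigma_j(T_\bn[g])|\le\|T_\bn[f-g]\|_1$. By Theorem \ref{thm:szego}, replacing $f$ by $g$ in the singular value sum and in the integral costs at most the second term.

Let $\mathcal G=\left[\begin{smallmatrix}0&g\\ \bar g&0\end{smallmatrix}\right]$. In $L^2([-\pi,\pi]^k;\C^2)$ with normalized measure, let $P$ be the orthogonal projection onto the trigonometric polynomials with frequencies $\one\le\bi\le\bn$. The compression of multiplication by $\mathcal G$ to this space has eigenvalues $\pm\sigma_j(T_\bn[g])$. If $v$ is a unit eigenvector with eigenvalue $\lambda$, then $(\mathcal G-\lambda)v=(I-P)\mathcal Gv$ is orthogonal to $v$. Taylor's formula at $\lambda$ therefore gives
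\[
|\langle F(\mathcal G)v,v\rangle-F(\lambda)|\le\tfrac12\|F''\|_{L^\infty}\|(I-P)\mathcal Gv\|^2 .
\]
Sum over an orthonormal eigenbasis. The sums involving $v$ do not depend on the basis, so we evaluate them in the Fourier basis:
\[
\sum_v\langle F(\mathcal G)v,v\rangle=\frac{2N}{(2\pi)^k}\int F_{\rm e}(|g|),\qquad\sum_v\|(I-P)\mathcal Gv\|^2=2\sum_\bj|\hat g_\bj|^2\nu_\bj .
\]
Here $\nu_\bj\le N\min\{1,\sum_i|j_i|/n_i\}$ counts the indices $\bi$ in the box $[\one,\bn]$ for which $\bi+\bj$ leaves it. Division by $2N$ gives the third term.
\end{proof}

So far only the largest level has been used. We now use two levels together. The logarithm in \eqref{eq:test} counts the dyadic frequency scales near $\{0,\pi\}$, each of which costs $N/n$. With two levels of comparable size, we can compress the matrix at each scale so that these costs decrease geometrically. The price is a dependence on $\|T\|$.

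\begin{theorem}\label{thm:nolog}
There is an absolute constant $C$ with the following property. Let $n=n_1\ge\dots\ge n_k$, with $n_2=1$ if $k=1$. For every real $k$-level Toeplitz matrix $T$, with $H=Y_\bn T$, and every $t\in\R$,
\begin{equation}\label{eq:nolog}
\Big|\sum_{j=1}^N\sin(t\lambda_j(H))\Big|\le C|t|\,\|T\|\,\frac Nn\log\frac{2n_1}{n_2}.
\end{equation}
Consequently, if $F\in C_c^2(\R)$ and $F(x)=\int\hat F(t)\E^{\iota tx}dt$, then
\[
|\Delta_H(F)|\le C\,\|T\|\,\frac Nn\log\frac{2n_1}{n_2}\int_\R|t\hat F(t)|\,dt .
\]
\end{theorem}

\begin{proof}
The second claim follows from the first, because $\Delta_H(F)=\iota\int\hat F(t)\tr\sin(tH)\,dt$. The integral of $|t\hat F|$ is finite by the Cauchy--Schwarz inequality and Plancherel's theorem. For \eqref{eq:nolog} we may take $t=1$ and, adding a level of size one if needed, $k\ge2$. Below, $C$ denotes absolute constants.

\emph{Step 1: two estimates.} Let $A,Q$ be Hermitian with $\rank(QA+AQ)\le r$. For $z\notin\R$, the matrix
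\[
(Q-z)^{-1}A-A(-Q-z)^{-1}=-(Q-z)^{-1}(QA+AQ)(-Q-z)^{-1}
\]
has rank at most $r$ and norm at most $2\|A\|/|\im z|$. By Lemma \ref{lem:HS}, for $\varphi\in C_c^2(\R)$ and $\delta>0$,
\begin{equation}\label{eq:comm}
\|\varphi(Q/\delta)A-A\varphi(-Q/\delta)\|_1\le2r|\varphi|_*\|A\| .
\end{equation}
Next, let $R$ be an orthogonal projection that commutes with $Q$ and on whose range $\delta/4\le|Q|\le\delta$. Fix an odd $\varphi\in C_c^2(\R)$ with $|\varphi|\le1$ and $\varphi=1$ on $[\frac14,1]$, and put $\Phi=\varphi(Q/\delta)$. Then $\Phi^2R=R$, so
\[
2\tr(R\sin A)=\tr\big(R\Phi\,(\Phi\sin A+\sin(A)\Phi)\big).
\]
By \eqref{eq:duhamel} with $B=-A$, and by \eqref{eq:comm},
\begin{equation}\label{eq:annulus}
|\tr(R\sin A)|\le\tfrac12\|A\Phi+\Phi A\|_1\le Cr\|A\| .
\end{equation}

\emph{Step 2: the compressions.} Let $p=N/(n_1n_2)$ and $J=\lfloor\log_2n_1\rfloor$, and define
\[
Q^{(1)}=Q_{n_1}\otimes I_{n_2}\otimes I_p,\qquad Q^{(2)}=I_{n_1}\otimes Q_{n_2}\otimes I_p .
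\]
These matrices commute with each other and anticommute with $Y_\bn$. Let $P_{i,j}$ be the spectral projection of $Q^{(i)}$ for $[-\delta_{i,j},\delta_{i,j}]$, where $\delta_{i,j}=2^{-j}n_1/n_i$. It commutes with $Y_\bn$. Put
\[
\Pi_j=P_{1,j}P_{2,j},\qquad H_j=\Pi_jH\Pi_j,\qquad\rho_j=p\min\{n_2,2^{-j}n_1\}.
\]
Then $H_0=H$ and $\|H_j\|\le\|T\|$.

The set $\{|\sin\theta|\le\delta\}$ is covered, modulo $2\pi$, by two arcs of length $\pi\delta$. Hence the number $m_{i,j}$ of eigenvalues of $Q_{n_i}$ in $[-\delta_{i,j},\delta_{i,j}]$ satisfies
\[
m_{i,j}\le\min\{n_i,\,2^{-j}n_1+2\}\le\min\{n_i,\,3\cdot2^{-j}n_1\}\qquad(0\le j\le J).
\]
In particular, $\rank H_J\le16p$.

Fix $0\le j<J$, and call the level $i$ \emph{active} if $\delta_{i,j}<4$. Level $1$ is always active. If level $2$ is active, then $2^{-j}n_1<4n_2$; otherwise $P_{2,j+2}=I$. We have
\[
Q^{(i)}H_j+H_jQ^{(i)}=Y_\bn\Pi_j[T,Q^{(i)}]\Pi_j .
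\]
By Lemma \ref{lem:disp}, applied with level $i$ as the outer level, this matrix has rank at most $4p\,m_{3-i,j}$. For an active level this is at most $48\rho_j$. The same bound holds with $H_{j+1}$ in place of $H_j$, by a further compression.

\emph{Step 3: passing from $H_j$ to $H_{j+1}$.} Write $\Pi_j-\Pi_{j+2}=R_1+R_2$, where
\[
R_1=(P_{1,j}-P_{1,j+2})P_{2,j},\qquad R_2=P_{1,j+2}(P_{2,j}-P_{2,j+2}).
\]
On the range of $R_i$ we have $\delta_{i,j}/4\le|Q^{(i)}|\le\delta_{i,j}$, and $R_2=0$ if level $2$ is not active. For $A\in\{H_j,H_{j+1}\}$ we have $\sin A=\Pi_j\sin A$, so \eqref{eq:annulus} gives
\begin{equation}\label{eq:outer}
|\tr\sin A-\tr(\Pi_{j+2}\sin A)|\le C\rho_j\|T\| .
\end{equation}
Fix an even $\chi\in C_c^2(\R)$ with $0\le\chi\le1$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. Put
\[
X=\chi(Q^{(1)}/\delta_{1,j})\,\chi(Q^{(2)}/\delta_{2,j}).
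\]
The second factor is $I$ if level $2$ is not active. Applying \eqref{eq:comm} to the factors of the active levels, we get $\|[H_j,X]\|_1\le C\rho_j\|T\|$. Since $X=X\Pi_{j+1}$, we have $H_jX-XH_{j+1}=[H_j,X]\Pi_{j+1}$. Since $X\Pi_{j+2}=\Pi_{j+2}X=\Pi_{j+2}$, inequality \eqref{eq:duhamel} gives
\[
\big|\tr\big(\Pi_{j+2}(\sin H_j-\sin H_{j+1})\big)\big|=\big|\tr\big(\Pi_{j+2}(\sin(H_j)X-X\sin H_{j+1})\big)\big|\le C\rho_j\|T\| .
\]
Together with \eqref{eq:outer}, this shows that $|\tr\sin H_j-\tr\sin H_{j+1}|\le C\rho_j\|T\|$.

We now sum over $j$. Since $|\tr\sin H_J|\le16p\|T\|$, $\sum_j\rho_j\le pn_2(3+\log_2(n_1/n_2))$, and $pn_2=N/n$, we obtain \eqref{eq:nolog}.
\end{proof}

\section{Further results and remarks}\label{sec:further}

For regular generating functions and test functions the imbalance is bounded, whatever the number of levels. It is determined by the fixed points of the reflection $\bt\mapsto-\bt$ on the torus, in the manner of a Lefschetz formula. At these points a continuous $f$ with real Fourier coefficients is real.

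We need the Bochner--Phillips theorem \cite{BP}: if a periodic function with values in a unital Banach algebra has an absolutely convergent Fourier series and is invertible at every point, then its inverse has an absolutely convergent Fourier series. The case of $k$ variables follows from that of one variable by induction. The use of this theorem to bound matrix entries is a known device; see \cite{Bask}.

\begin{theorem}\label{thm:fixed}
Let $f$ be continuous and periodic with real Fourier coefficients, and let $H_\bn=Y_\bn T_\bn[f]$, where $\bn$ runs through a sequence with $\min_in_i\to\infty$. Assume one of the following.
\begin{enumerate}
\item[(a)] $\sum_\bj|\hat f_\bj|<\infty$, and $F$ is holomorphic near a compact set $\Omega=-\Omega\subset\R$ that contains the eigenvalues of all the $H_\bn$.
\item[(b)] $f\in C^{k+1}(\R^k)$ and $F\in C^{k+2}(\R)$.
\end{enumerate}
Then
\begin{equation}\label{eq:fixed}
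\Delta_{H_\bn}(F)=\frac1{2^k}\sum_{\be\in\{0,1\}^k}(-1)^{\langle\bn+\one,\be\rangle}F_{\rm o}(f(\pi\be))+o(1).
\end{equation}
\end{theorem}

\begin{proof}
In case (b), put $\Omega=[-\|f\|_{L^\infty},\|f\|_{L^\infty}]$; this choice is also allowed in (a). In both cases $\pm|f(\bt)|\in\Omega$ for every $\bt$, by Theorem \ref{thm:szego} and continuity. Write $T=T_\bn[f]$ and
\[
X_\bn=Y_\bn F_{\rm o}(H_\bn),\qquad S_\bn=\begin{bmatrix}0&T\\T^T&0\end{bmatrix}.
\]
If $F_{\rm o}(x)=xq(x^2)$ with a polynomial $q$, then $X_\bn=Tq(T^TT)$, which is the upper right block of $F_{\rm o}(S_\bn)$. By interpolation on the spectrum of $S_\bn$, the matrix $X_\bn$ is this block for every $F$. Moreover,
\begin{equation}\label{eq:antidiag}
\Delta_{H_\bn}(F)=\tr(Y_\bn X_\bn)=\sum_\bi(X_\bn)_{\bn+\one-\bi,\,\bi}.
\end{equation}

\emph{Step 1: there is $c\in\ell^1(\mathbb Z^k)$ with $|(X_\bn)_{\bi,\bj}|\le c_{\bi-\bj}$ for all $\bn,\bi,\bj$.} Let $\mathcal B$ be the Banach algebra of bounded sequences of matrices of sizes $2N(\bn)$. Put
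\[
M_\bn(\bx)=I_2\otimes\diag_\bi(\E^{\iota\langle\bi,\bx\rangle}),\qquad S(\bx)=\big(M_\bn(\bx)S_\bn M_\bn(\bx)^*\big)_\bn\in\mathcal B .
\]
The upper right blocks of $F_{\rm o}(S(\bx))$ have entries $\E^{\iota\langle\bi-\bj,\bx\rangle}(X_\bn)_{\bi,\bj}$. It is therefore enough to show that $\bx\mapsto F_{\rm o}(S(\bx))$ has an absolutely convergent Fourier series, and to let $c_\bd$ be the norm of its $\bd$-th coefficient.

In case (a), the $\bd$-th coefficient of $S(\cdot)$ has norm at most $|\hat f_\bd|+|\hat f_{-\bd}|$. For $z\notin\Omega$, the element $S(\bx)-z$ is invertible in $\mathcal B$ for all $\bx$. By the Bochner--Phillips theorem, the spectrum of $S(\cdot)$ in the algebra of absolutely convergent $\mathcal B$-valued series lies in $\Omega$. The holomorphic functional calculus in that algebra gives the claim.

In case (b), the nonzero blocks of $S(\bx)$ are $T_\bn[f(\cdot+\bx)]$ and its adjoint, so $S(\cdot)$ is of class $C^{k+1}$ by the norm bound in Theorem \ref{thm:szego}. Repeated use of
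\[
\partial\,\E^{\iota tS}=\iota t\int_0^1\E^{\iota\tau tS}(\partial S)\E^{\iota(1-\tau)tS}d\tau
\]
shows that the derivatives of $\E^{\iota tS(\bx)}$ of order at most $k+1$ are $O((1+|t|)^{k+1})$. We may assume that $F$ has compact support, and then $\int|\widehat{F_{\rm o}}(t)|(1+|t|)^{k+1}dt<\infty$. Hence $F_{\rm o}(S(\cdot))$ is of class $C^{k+1}$. Its Fourier coefficients are $O(|\bd|^{-k-1})$, which is summable.

\emph{Step 2: the central entries converge.} Let $g=fF_{\rm o}(|f|)/|f|$, with $g=0$ where $f=0$; this function is continuous. Fix $\bd$ and let $\bi=\lfloor(\bn+\one-\bd)/2\rfloor$. We claim that $(X_\bn)_{\bi+\bd,\bi}\to\hat g_\bd$.

Translate the index box by $-\bi$ and extend the matrices by zero to $\ell^2(\mathbb Z^k)$. Every lattice point eventually lies in the translated box. So $T$ and $T^T$ are uniformly bounded and converge strongly to the convolution operators with symbols $f$ and $\bar f$. Thus $Tq(T^TT)$ converges strongly to the convolution operator with symbol $fq(|f|^2)$. This proves the claim for odd polynomials, and uniform approximation of $F_{\rm o}$ on $\Omega$ proves it in general. In particular $|\hat g_\bd|\le c_\bd$, so $g$ is the sum of its Fourier series.

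\emph{Step 3.} We may assume that the parities of $n_1,\dots,n_k$ are constant. The difference $\bd=\bn+\one-2\bi$ of the two indices in \eqref{eq:antidiag} takes each value at most once. It eventually takes every value congruent to $\bn+\one$ modulo $2$, and it takes no other. By dominated convergence,
\[
\Delta_{H_\bn}(F)\longrightarrow\sum_{\bd\equiv\bn+\one\ (\mathrm{mod}\ 2)}\hat g_\bd=\frac1{2^k}\sum_{\be\in\{0,1\}^k}(-1)^{\langle\bn+\one,\be\rangle}g(\pi\be).
\]
Since $f(\pi\be)$ is real, $g(\pi\be)=F_{\rm o}(f(\pi\be))$.
\end{proof}

At a gap in the singular values, the formula becomes exact.

\begin{corollary}\label{cor:gap}
Let $f$ be continuous and periodic with real, absolutely summable Fourier coefficients, and let $H_\bn$ be as in Theorem \ref{thm:fixed}. Suppose that a fixed neighbourhood of $t\ge0$ contains no singular value of any of the $T_\bn[f]$. Then, for all but finitely many $\bn$ in the sequence,
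\[
\cN_{H_\bn}((t,\infty))-\cN_{H_\bn}((-\infty,-t))=\frac1{2^k}\sum_{\be:\,|f(\pi\be)|>t}(-1)^{\langle\bn+\one,\be\rangle}\sgn f(\pi\be)\in\{-1,0,1\}.
\]
\end{corollary}

\begin{proof}
Let $\Omega$ be $[-\|f\|_{L^\infty},\|f\|_{L^\infty}]$ with small symmetric open neighbourhoods of $\pm t$ removed. Apply case (a) with $F(z)=2$ for $\operatorname{Re}z>t$ and $F(z)=0$ for $\operatorname{Re}z<t$. The two sides differ by $o(1)$ and both lie in $2^{-k}\mathbb Z$, so they are eventually equal. The left-hand side is an integer, and the right-hand side has modulus at most $1$.
\end{proof}

Theorem \ref{thm:test} also extends to preconditioned matrices, which are studied asymptotically in \cite{MP2}. The next statement includes multilevel circulant preconditioners.

\begin{proposition}\label{prop:prec}
Let $T$ and $P$ be real $k$-level Toeplitz matrices, with $P$ symmetric positive definite of condition number $\kappa$. For $F\in C_c^2(\R)$,
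\[
|\Delta_{P^{-1}Y_\bn T}(F)|\le8|F|_*\,\frac Nn\log_2(2\kappa n).
\]
\end{proposition}

\begin{proof}
Let $H=Y_\bn T$. The matrix $P^{-1}H$ is similar to the symmetric matrix $\tilde H=P^{-1/2}HP^{-1/2}$. With $\tilde K=P^{1/2}KP^{-1/2}$,
\[
\tilde K\tilde H+\tilde H\tilde K=P^{-1/2}\big(KH+HK+[P,K]P^{-1}H\big)P^{-1/2},
\]
which has rank at most $4s$. Also $\kappa^{-1/2}\sigma_j(K)\le\sigma_j(\tilde K)\le\kappa^{1/2}\sigma_j(K)$. The proof of Theorem \ref{thm:test} now applies, with $r=4s$, $r_0=s$, and $q\le\log_2(\kappa n^2)$ in Lemma \ref{lem:trace}.
\end{proof}

Finally, the proofs of Theorems \ref{thm:count}, \ref{thm:test}, \ref{thm:distr}, and \ref{thm:nolog} use the reality of the entries only to know that $H$ is Hermitian. These theorems therefore remain true when the $t_\bj$ are Hermitian blocks of a fixed size, with $Y_\bn\otimes I$ in place of $Y_\bn$ and with $N$ the total size.

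\section{Examples and optimality}\label{sec:examples}

We test the results on four examples, all treated analytically.
\begin{itemize}
\item Example \ref{ex:psd} uses positive semidefinite Hankel matrices to give lower bounds for \eqref{eq:count} and \eqref{eq:test}.
\item Example \ref{ex:landau} shows that \eqref{eq:nolog} has the optimal order when the two largest sizes are comparable.
\item Example \ref{ex:log} gives one bounded univariate $f$ for which the logarithm occurs.
\item Example \ref{ex:theta} applies \eqref{eq:fixed} to $f=\theta_1^2\theta_2^2$.
\end{itemize}
The first example needs a lemma.

\begin{lemma}\label{lem:psd}
Let $\Lambda\ge2$, $n\ge10\Lambda$, and $m=\lfloor\frac\Lambda{\pi^2}\log\frac n{10\Lambda}\rfloor$. There is a real positive semidefinite $n\times n$ Hankel matrix of rank $4m+2$ whose nonzero eigenvalues have ratios at most $16\E^\Lambda$.
\end{lemma}

\begin{proof}
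Put $h=\pi^2/(2\Lambda)<\pi$ and $x_j=\tanh(jh)$ for $|j|\le m$. Let $V_\infty$ be the matrix with entries $\sech(jh)\,x_j^i$, for $i\ge0$ and $|j|\le m$. Summing a geometric series gives $V_\infty^TV_\infty=[\sech((j-l)h)]_{j,l}$. By Poisson summation, this Toeplitz matrix has the generating function
\[
\sum_{j\in\mathbb Z}\sech(jh)\E^{\iota j\theta}=\frac\pi h\sum_{l\in\mathbb Z}\sech\frac{\pi(\theta+2\pi l)}{2h}.
\]
The left-hand side is at most $1+\pi/h\le c_+:=2\pi/h$. For $|\theta|\le\pi$, the term $l=0$ shows that the right-hand side is at least $c_-:=(\pi/h)\E^{-\Lambda}$. So the singular values of $V_\infty$ lie in $[\sqrt{c_-},\sqrt{c_+}]$.

Let $\nu=\lfloor n/2\rfloor\ge n/3$. The rows of $V_\infty$ with $i\ge\nu$ form the matrix $V_\infty\diag(x_j^\nu)$, whose norm is at most $\varepsilon=\sqrt{c_+}\,x_m^\nu$. Since
\[
x_m^2=1-\sech^2(mh)\le\exp(-\E^{-2mh})\le\E^{-10\Lambda/n},
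\]
we have $\varepsilon^2\le2\E^{-7\Lambda/3}c_-\le c_-/36$.

Let $V$ consist of the first $n$ rows of $V_\infty$, and let $V_0$ be $V$ with the rows $i\ge\nu$ replaced by zero. Put $W=(V\ \ Y_nV)$ and $W_0=(V_0\ \ Y_nV_0)$. The two blocks of $W_0$ have orthogonal ranges, and $\|W-W_0\|\le2\varepsilon$. Hence, for every vector $v$,
\[
\|Wv\|\ge(\sqrt{c_-}-3\varepsilon)\|v\|\ge\tfrac12\sqrt{c_-}\,\|v\| .
\]
Also $\|W\|^2\le2c_+$. The matrix $WW^T=VV^T+Y_nVV^TY_n$ is Hankel and has rank $4m+2$. Its nonzero eigenvalues have ratios at most $8c_+/c_-=16\E^\Lambda$.
\end{proof}

\begin{example}\label{ex:psd}
For $\gamma\ge2$, let $\mathcal D(\bn,\gamma)$ be the largest value of the left-hand side of \eqref{eq:count}, over all real $k$-level Toeplitz matrices and all $a'<a<b<b'$ with cross-ratio at most $\gamma$. Put $L=\log(16\gamma)$ and $n'=n_1+\dots+n_k-n$. Since $\Gamma$ increases with $L$, Theorem \ref{thm:count} gives $\mathcal D(\bn,\gamma)\le s\,\Gamma(n,L)$. We prove that, with an absolute constant $c>0$,
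\begin{equation}\label{eq:lower}
\mathcal D(\bn,\gamma)\ge c\,\frac Nn\,L\log\Big(1+\frac n{L+n'}\Big)\qquad\text{for all $\bn$ and all $\gamma\ge2$},
\end{equation}
and that
\begin{equation}\label{eq:sharp}
\mathcal D(\bn,\gamma)=\Big(\frac4{\pi^2}+o(1)\Big)\frac Nn\,L\log\frac nL\qquad\text{as }\frac L{1+n'}\to\infty\text{ and }\frac nL\to\infty .
\end{equation}

If $H$ is a real positive semidefinite $k$-level Hankel matrix and $0<a<b<\gamma a$, then taking $a'=0$ and $b'$ large shows that $\mathcal D(\bn,\gamma)\ge\cN_H([a,b])$. Let $n=n_1$. We use $H=G_1\otimes\dots\otimes G_k$, where $G_i$ is the Hilbert matrix of size $n_i$ for $i\ge2$. Hilbert matrices are positive definite Hankel matrices, with condition number at most $\E^{c_0n_i}$ for an absolute constant $c_0$ \cite{Todd}. So the $s$ eigenvalues of $G_2\otimes\dots\otimes G_k$ have ratios at most $\E^{c_0n'}$.

For \eqref{eq:sharp}, take $G_1$ from Lemma \ref{lem:psd} with $\Lambda=L-c_0n'-6=(1+o(1))L$. The $(4m+2)s$ nonzero eigenvalues of $H$ have ratios at most $16\E^{L-6}=256\E^{-6}\gamma<\gamma$. Thus $\mathcal D(\bn,\gamma)\ge(4m+2)s$, which is asymptotically equal to the upper bound.

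For \eqref{eq:lower}, let $M=L+n'$, and let $c_1,c_2,c_3$ denote positive absolute constants. If $n\ge20M$, take $G_1$ from Lemma \ref{lem:psd} with $\Lambda=M$; its rank is at least $2(m+1)\ge\frac{2M}{\pi^2}\log\frac n{10M}$. If $n<20M$, let $G_1$ be the Hilbert matrix, whose rank is $n\ge M\log(1+n/M)$. In both cases $H$ has at least $c_1sM\log(1+n/M)$ nonzero eigenvalues, with ratios at most $\E^{c_2M}$. As $\log\gamma\ge L/5$, they are covered by at most $c_3M/L$ intervals $[a,\sqrt\gamma\,a]$. One of these intervals contains as many eigenvalues as \eqref{eq:lower} requires.

By \eqref{eq:sharp}, the constant $4/\pi^2$ in Theorem \ref{thm:count} cannot be lowered, for any $k$. By \eqref{eq:lower}, for $\gamma\ge2$ and $L\le n$ the theorem has the optimal order if $k=1$, and also if $n'\le n^{1-\varepsilon}$ with a fixed $\varepsilon>0$. For fixed $k$ and arbitrary sizes, it is optimal in this range up to its logarithmic factor.

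The same conclusions about the order hold for Theorem \ref{thm:test}. Indeed, take $\gamma=2$ and the interval $[a,\sqrt2a]$ found above. Let $F(x)=F_0(x/a)$, where $F_0\ge0$ is a fixed $C^2$ function supported in $(0,2)$ and equal to $1$ on $[1,\sqrt2]$. Then $|F|_*=|F_0|_*$ and $\Delta_H(F)\ge\frac12\cN_H([a,\sqrt2a])$.
\end{example}

\begin{example}\label{ex:landau}
Landau \cite{Landau} proved that any real numbers $\mu_1>\dots>\mu_m$ are the eigenvalues of a real symmetric $m\times m$ Toeplitz matrix whose eigenvectors alternate in parity, that is, $Y_mv_j=(-1)^{j-1}v_j$. Choosing $\mu_j=-(j-1)\pi$, we obtain a matrix $A_m$ with $\E^{\iota A_m}=Y_m$. Let
\[
T=\frac\pi2I+\sum_{i=1}^kI\otimes\dots\otimes A_{n_i}\otimes\dots\otimes I .
\]
This is a real symmetric $k$-level Toeplitz matrix with $\|T\|\le k\pi n$ and $\E^{\iota T}=\iota Y_\bn$. It commutes with $Y_\bn$, so $\sin(Y_\bn T)=Y_\bn\sin T=I$. Therefore
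\[
\sum_{j=1}^N\sin\lambda_j(Y_\bn T)=N\ge\frac{\|T\|}{k\pi}\,\frac Nn .
\]
For fixed $k\ge2$ and bounded $n_1/n_2$, inequality \eqref{eq:nolog} is thus optimal up to a constant.
\end{example}

\begin{example}\label{ex:log}
Let $k=1$. We adapt the classical construction of a divergent Fourier series. Put $m_j=2^{j!}$, and let $f$ be the even function with $f(\theta)=\sin(m_j\theta)$ on $(1/m_j,1/m_{j-1}]$ for $j\ge2$, and $f=0$ on $(\frac12,\pi]$. Take $F\in C_c^2(\R)$ with $F(x)=x$ on $[-1,1]$. Since $|f|\le1$,
\[
\Delta_{Y_nT_n[f]}(F)=\sum_{i=1}^n\hat f_{n+1-2i}=\frac1\pi\int_0^{1/2}f(\theta)\frac{\sin n\theta}{\sin\theta}\,d\theta .
\]
Let $n=m_j$. The interval $(0,1/m_j]$ contributes $O(1)$, and $(1/m_{j-1},\frac12]$ contributes $O(\log m_{j-1})=o(\log n)$. The remaining interval contributes at least
\[
\frac1\pi\int_1^{m_j/m_{j-1}}\frac{\sin^2x}x\,dx=\Big(\frac1{2\pi}+o(1)\Big)\log n .
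\]
So for one level the order $\log n$ in \eqref{eq:test} is attained, along a subsequence, already under the hypotheses of Theorem \ref{thm:old}. For $k\ge2$ and $n_1=\dots=n_k$, Theorem \ref{thm:nolog} gives $O(N/n)$ for every bounded $f$ with real Fourier coefficients and every $F\in C_c^2(\R)$.
\end{example}

\begin{example}\label{ex:theta}
The function $f(\theta_1,\theta_2)=\theta_1^2\theta_2^2$ on $[-\pi,\pi]^2$ is one of the test cases of \cite{FFS}. Its Fourier coefficients are real and absolutely summable. On $\{0,\pi\}^2$ it vanishes, except for $f(\pi,\pi)=\pi^4$. If $F$ is holomorphic near $[-\pi^4,\pi^4]$ and $n_1,n_2\to\infty$, Theorem \ref{thm:fixed} gives
\[
\sum_{j=1}^NF(\lambda_j(Y_\bn T_\bn[f]))=\sum_{j=1}^NF_{\rm e}(\sigma_j(T_\bn[f]))+\frac{(-1)^{n_1+n_2}}8\big(F(\pi^4)-F(-\pi^4)\big)+o(1).
\]
Theorem \ref{thm:old} only says that the two sums differ by $o(n_1n_2)$.
\end{example}

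\section{Conclusions}\label{sec:concl}

The balance between the positive and negative eigenvalues of a symmetrized real multilevel Toeplitz matrix follows from its displacement structure alone. We have bounded the imbalance at every size, and deduced that a singular value distribution $g$ always gives the eigenvalue distribution $\pm|g|$. For test functions in $C_c^2(\R)$, the imbalance is $O((N/n)\log(2n))$ in general, and $O(N/n)$ for matrices of bounded norm whose two largest sizes are comparable. Under the regularity assumptions of Theorem \ref{thm:fixed}, it equals an explicit bounded quantity up to $o(1)$.

Two questions remain open. First, when the two largest sizes are comparable and the norm is unrestricted, the bounds \eqref{eq:count} and \eqref{eq:test} exceed the lower bounds of Example \ref{ex:psd} by a logarithmic factor. We do not know whether this factor can be removed without a dependence on $\|T\|$. Second, for complex entries $Y_\bn T$ is complex symmetric but in general not normal, and our arguments do not control its eigenvalues.

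\begin{thebibliography}{99}

\bibitem{Barb} G. Barbarino. Ergodic estimates for Toeplitz sequences generated by a symbol. arXiv:2308.07281.

\bibitem{BEGMSV} G. Barbarino, S.-E. Ekstr\"om, C. Garoni, D. Meadon, S. Serra-Capizzano, and P. Vassalos. Spectral properties of flipped Toeplitz matrices. arXiv:2312.06170.

\bibitem{Bask} A. G. Baskakov. Wiener's theorem and the asymptotic estimates of the elements of inverse matrices. \emph{Funct. Anal. Appl.}, 24:222--224, 1990.

\bibitem{BT} B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 38:1227--1248, 2017. arXiv:1609.09494.

\bibitem{BP} S. Bochner and R. S. Phillips. Absolutely convergent Fourier expansions for non-commutative normed rings. \emph{Ann. of Math.}, 43:409--418, 1942.

\bibitem{Davies} E. B. Davies. \emph{Spectral Theory and Differential Operators}. Cambridge University Press, 1995.

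\bibitem{FFHMS} P. Ferrari, I. Furci, S. Hon, M. A. Mursaleen, and S. Serra-Capizzano. The eigenvalue distribution of special 2-by-2 block matrix-sequences with applications to the case of symmetrized Toeplitz structures. \emph{SIAM J. Matrix Anal. Appl.}, 40:1066--1086, 2019.

\bibitem{FFS} P. Ferrari, I. Furci, and S. Serra-Capizzano. Multilevel symmetrized Toeplitz structures and spectral distribution results for the related matrix-sequences. arXiv:2011.10835.

\bibitem{GS} C. Garoni and S. Serra-Capizzano. \emph{Generalized Locally Toeplitz Sequences: Theory and Applications}, Vol. II. Springer, 2018.

\bibitem{HLSKS} S. Y. Hon, C. Li, R. L. Sormani, R. Krause, and S. Serra-Capizzano. Symbol-based multilevel block $\tau$ preconditioners for multilevel block Toeplitz systems: GLT-based analysis and applications. arXiv:2409.20363.

\bibitem{HMS} S. Hon, M. A. Mursaleen, and S. Serra-Capizzano. A note on the spectral distribution of symmetrized Toeplitz sequences. \emph{Linear Algebra Appl.}, 579:32--50, 2019.

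\bibitem{KKM} T. Kailath, S.-Y. Kung, and M. Morf. Displacement ranks of matrices and linear equations. \emph{J. Math. Anal. Appl.}, 68:395--407, 1979.

\bibitem{Landau} H. J. Landau. The inverse eigenvalue problem for real symmetric Toeplitz matrices. \emph{J. Amer. Math. Soc.}, 7:749--767, 1994.

\bibitem{LS} A. Laptev and Yu. Safarov. Szeg\H{o} type limit theorems. \emph{J. Funct. Anal.}, 138:544--559, 1996.

\bibitem{MP1} M. Mazza and J. Pestana. Spectral properties of flipped Toeplitz matrices and related preconditioning. \emph{BIT}, 59:463--482, 2019.

\bibitem{MP2} M. Mazza and J. Pestana. The asymptotic spectrum of flipped multilevel Toeplitz matrices and of certain preconditionings. \emph{SIAM J. Matrix Anal. Appl.}, 42:1319--1336, 2021.

\bibitem{MPT} A. V. Megretskii, V. V. Peller, and S. R. Treil. The inverse spectral problem for self-adjoint Hankel operators. \emph{Acta Math.}, 174:241--309, 1995.

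\bibitem{PW} J. Pestana and A. J. Wathen. A preconditioned MINRES method for nonsymmetric Toeplitz matrices. \emph{SIAM J. Matrix Anal. Appl.}, 36:273--288, 2015.

\bibitem{PY} A. Pushnitski and D. Yafaev. Spectral asymptotics for compact self-adjoint Hankel operators. arXiv:1601.01134.

\bibitem{Todd} J. Todd. The condition of the finite segments of the Hilbert matrix. \emph{Nat. Bur. Standards Appl. Math. Ser.}, 39:109--116, 1954.

\bibitem{Widom} H. Widom. On the singular values of Toeplitz matrices. \emph{Z. Anal. Anwend.}, 8:221--229, 1989.

\end{thebibliography}

\end{document}
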